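# Ratio Buckets against Efficient Attackers: Constant Gaps under Concurrent Composition Are Equivalent to Non-Uniform, Infinitely-Often One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio buckets compute the tight $(\varepsilon,\delta)$ guarantee of an $r$-fold composition from one pair of worst-case distributions per mechanism. Many privacy-enhancing systems, however, are interactive and are private only against efficient attackers. We determine when the bucket bound survives in this setting if the attacker may interleave its interactions.

In the model of polynomial-size circuits, we prove the following equivalence. Some concurrent composition exceeds its bucket bound on $\delta$ by a constant, at a constant $\varepsilon$ and for infinitely many security parameters, if and only if infinitely-often one-way functions exist. The main direction derives one-way functions from any such gap. It allows polynomially many mechanisms, polynomially many rounds, and arbitrary finite worst-case distributions that vary with the security parameter.

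The proof rests on two results. The first is a duality theorem for polynomial-round games: without such one-way functions, any inverse-polynomial bound on efficient attacks has a martingale certificate with arbitrarily small constant relative error. The second is an unconditional composition theorem for imperfect certificates. As a special case we obtain a short proof of the non-uniform, infinitely-often form of the theorem of Berman, Haitner and Tentes on coin flipping, and an extension to polynomially many parties.

## 1 Introduction

A privacy guarantee is only useful if it withstands many observations. Meiser and Mohammadi [17] showed how to compute such guarantees tightly. They describe each observation by a pair of worst-case distributions and use *ratio buckets* to evaluate the privacy of the product of these pairs. The result can be far smaller than what generic composition theorems [13] provide.

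Their main case study, the messaging system Vuvuzela, is a cryptographic protocol. Systems of this kind satisfy only *computational* differential privacy [18]. They are also interactive, so an attacker can keep several sessions open and feed the replies of one into another. This raises the question of whether the product of the worst-case pairs is still the right object to compute.

If every mechanism is private against unbounded attackers, the answer is yes [15, 21, 22]. For computational privacy, a short coin-tossing example shows that the answer is no if one-way functions exist. The hard question is the converse: is cryptography the only thing that can break the bound?

One might hope that computational and statistical privacy coincide without one-way functions. But inverting functions only lets an attacker *sample* continuations of an interaction. It does not let the attacker *optimize* its queries, a task that is PSPACE-hard in general. Already for two mechanisms that either reveal their secret or stay silent, the question contains the problem of deriving one-way functions from weak coin flipping with any constant bias. That problem remained open for twenty-five years after [12] and was solved in [2].

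### 1.1 Contribution

Throughout, "efficient" means computable by polynomial-size circuits, and "one-way function" means a non-uniform, infinitely-often one-way function.

**Main result (Theorem 4).** *If one-way functions do not exist, then every concurrent composition of polynomially many efficient, computationally private mechanisms satisfies its bucket bound at every constant $\varepsilon$, up to an additive $o(1)$ in $\delta$. If they exist, then there are two mechanisms, each computationally $(0,\frac12)$-private, that together reveal the secret with certainty for infinitely many security parameters. Their bucket bound is $\frac34$.*

Our work consists of three parts.

First, we prove a duality theorem for efficient two-party games (Theorem 1). Suppose that one-way functions do not exist and that no efficient opponent gains more than $v\ge 1/\mathrm{poly}$. Then a martingale that starts at $v$, and that the opponent cannot move, covers the payoff of honest runs up to an expected deficit of $o(v)$. The error must be relative because each of $r$ mechanisms may leak as little as $1/r$.

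Second, we prove an unconditional composition theorem for certificates with deficits (Theorem 2). Relative errors in the certificates are charged to the total leakage rather than to the number of mechanisms.

Third, we combine the two into the main result, and we apply it to coin flipping and lotteries among polynomially many parties (Corollary 1).

### 1.2 Discussion of our result

One-way functions are widely believed to exist. A bucket analysis of interleaved cryptographic sessions therefore needs more than the computational privacy of each session. Our examples are built for this purpose, and they do not indicate an error in the analysis of Vuvuzela in [17].

Our main direction has two quantitative limits: $\varepsilon$ is a constant, and the slack in $\delta$ is $o(1)$ rather than negligible. It thus covers every fixed privacy target, such as $e^\varepsilon=2$ and $\delta=10^{-4}$, but not targets that vanish with the security parameter. Negligible slack would derive one-way functions from weak coin flipping with bias $\frac12-1/\mathrm{poly}$, which is beyond [2]. Our reductions have polynomial size, but the degree grows quickly as the gap shrinks.

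## 2 Related work

**Tight composition.** Kairouz, Oh and Viswanath [13] gave the optimal bound in terms of a single $(\varepsilon,\delta)$. Ratio buckets [17] use the whole shape of the distributions, and Zhu, Dong and Wang [24] formalized worst-case distributions as dominating pairs. We borrow the piecewise linear approximation of privacy curves from [4], and a grid that refines geometrically around ratio 1 from [5].

**Concurrent composition.** Vadhan and Wang [21] introduced the problem, Lyu [15] solved it for approximate privacy, and Vadhan and Zhang [22] solved it for arbitrary privacy curves. All three assume privacy against unbounded attackers. Our potential function uses an idea from [22]: the remaining leakage of a mechanism can be described by a single extremal curve.

**Computational privacy.** The notion is due to Mironov et al. [18]. Tight bounds for products of non-interactive, computationally close distributions appear in [10, 16]. Another line of work derives cryptography from private protocols that are too *accurate* [6, 7, 8]. We assume no accuracy. Playing sessions against each other, as our examples do, is familiar from parallel repetition [1].

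**Coin flipping.** The closest earlier results are those of Haitner and Omri [9] and of Berman, Haitner and Tentes [2], who derive one-way functions from two-party coin flipping. From them we take attacks that reweight honest continuations, and from [2] the idea of combining constant-depth recursion with discarding a small set of runs. Their theorems also hold in the uniform model, which we do not treat. Our analysis uses orthogonal projections in place of the dominated measures of [2]. The descent argument is in the spirit of [20], and our flows are the sequence form of [14].

## 3 Ratio buckets against efficient attackers

### 3.1 The bucket bound

We write $x_+=\max(x,0)$. A *pair* $E=(A,B)$ consists of two nonnegative functions on a finite universe. Its *totals* are $\sum_x A(x)$ and $\sum_x B(x)$, and it is *normalized* if both equal 1. We set

$$H_E(s)=\sum_x\big(A(x)-sB(x)\big)_+,\qquad \delta_E(\varepsilon)=H_E(e^\varepsilon),\qquad \bar E=(B,A).$$

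The product of two pairs is $E\times E'=(A\times A',B\times B')$. The *bucket bound* of normalized pairs $E_1,\dots,E_r$ is $\delta_{E_1\times\dots\times E_r}(\varepsilon)$. This is the number that ratio buckets enclose from above and below [17, Theorem 2]. We treat one order of the two inputs. The other order follows by exchanging their names.

### 3.2 Computational differential privacy

All objects may depend on a security parameter $\kappa$. A *mechanism* $M(b)$ is a stateful randomized algorithm that answers queries. The secret bit $b$ selects one of two neighboring inputs. A *system* consists of $r\le\mathrm{poly}(\kappa)$ mechanisms $M_1,\dots,M_r$ with independent coins and a common polynomial size bound.

**Definition 1 (Computational domination).** *Normalized pairs $E_1,\dots,E_r$* dominate *a system if, for every polynomial size bound, there is a negligible function $\mathrm{negl}$ such that all attackers $D$ of that size, all $i$ and all $\varepsilon\ge0$ satisfy*

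$$\Pr[D^{M_i(1)}=1]-e^\varepsilon\Pr[D^{M_i(0)}=1]\le\delta_{E_i}(\varepsilon)+e^\varepsilon\,\mathrm{negl}(\kappa),$$

*as well as the same inequality with $0$ and $1$ exchanged and $\bar E_i$ in place of $E_i$.*

The pairs need not be efficiently computable. A *concurrent attacker* interacts with $M_1(b),\dots,M_r(b)$, all holding the same $b$, and schedules its queries as it likes.

**Definition 2 (Gap).** *A system dominated by $E_1,\dots,E_r$ has a* gap *if there are constants $\varepsilon\ge0$ and $\gamma>0$ and an efficient concurrent attacker $D$ such that, for infinitely many $\kappa$,*

$$\Pr[D=1\mid b=1]-e^\varepsilon\Pr[D=1\mid b=0]\ \ge\ \delta_{E_1\times\dots\times E_r}(\varepsilon)+\gamma .$$

### 3.3 One-way functions

**Definition 3 (One-way functions).** *We say that* one-way functions exist *if there are a polynomial-size circuit family $(f_\kappa)$ and an infinite set $\mathcal K$ such that every efficient algorithm finds a preimage of $f_\kappa(x)$, for uniform $x$, with probability negligible on $\kappa\in\mathcal K$.*

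We use two classical results.

**Lemma 1 (Distributional inversion [12, 23]).** *Assume that one-way functions do not exist. For every polynomial-size family $(f_\kappa)$ and every polynomial $q$, there is an efficient $\mathrm{Inv}$ such that $(x,f_\kappa(x))$ and $(\mathrm{Inv}(f_\kappa(x)),f_\kappa(x))$ have statistical distance at most $1/q$ for all large $\kappa$.*

The cited reductions work separately for each $\kappa$, and they need an inverter with inverse-polynomial success for a related family. Such an inverter exists for all large $\kappa$. Otherwise we could choose $\kappa_1<\kappa_2<\cdots$ such that no circuit of size $\kappa_c^{\,c}$ succeeds with probability $\kappa_c^{-c}$ at $\kappa_c$, and these values would form a set $\mathcal K$.

**Lemma 2 (Commitments [11, 19]).** *If one-way functions exist, then there is an efficient non-interactive commitment scheme that is perfectly binding and computationally hiding on an infinite set $\mathcal K$.*

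Here a binding first message of Naor's scheme is hard-wired into the circuits.

## 4 Certificates for efficient games

In this section we assume that one-way functions do not exist.

### 4.1 Informal description

Suppose that we want to prove that an opponent cannot gain more than $v$ from a defender. It suffices to exhibit a martingale that starts at $v$, changes only when the defender speaks, and ends above the payoff. No strategy of the opponent can change its expectation.

We search for such a certificate by a constant number of projection steps. If the search stalls with a large residual, then the residual is nearly independent of the defender's moves. The opponent can therefore reweight the whole interaction by the residual, and this is an efficient attack. A preliminary change of measure turns the additive error of this argument into a relative one.

### 4.2 Games and estimable functions

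A *game* is an efficient protocol between a defender and an opponent with independent coins. They exchange $T\le\mathrm{poly}(\kappa)$ bits, and the bits sent so far efficiently determine who speaks next. At the end, the defender holds a private *score* $S\in[-2,2]$.

Let $\mu$ be the distribution of honest transcripts. *Nodes* $u$ are prefixes with $\mu(u)>0$, and *leaves* $\omega$ are complete transcripts with $\mu(\omega)>0$. A cheating opponent may send arbitrary bits, and after a complete run it may *accept*. Its *gain* is $\mathbb E[S\cdot\mathbf 1_{\text{accept}}]$. The *payoff* of a leaf is

$$\varphi(\omega)=\big(\mathbb E[S\mid\omega]\big)_+ .$$

Given a prefix, the defender's coins are independent of the opponent's coins, and their distribution does not depend on the opponent's strategy. In particular, the defender's next bit at $u$ always follows $\mu(\cdot\mid u)$.

A *defender martingale* is a martingale on the nodes that does not change at the opponent's steps.

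**Definition 4 (Estimable functions).** *A function $h$ on the nodes, or on the leaves, is* estimable *if $|h|\le\mathrm{poly}(\kappa)$ and, for every polynomial $q$, some efficient randomized $\tilde h$ satisfies*

$$\sum_u\mu(u)\Pr\big[|\tilde h(u)-h(u)|>1/q\big]\le 1/q$$

*for all large $\kappa$. The sum ranges over the domain of $h$.*

**Lemma 3 (Closure properties).** *The following functions are estimable.*

1. *The function $\omega\mapsto\mathbb E[S\mid\omega]$.*
2. *For estimable $h$ on the leaves, the functions $u\mapsto\mathbb E_\mu[h\mid u]$ and $u\mapsto\mathbb E_\mu[h\cdot\mathbf 1_{\text{the bit after }u\text{ is }1}\mid u]$.*
3. *Polynomially bounded constants, and sums, products, maxima and minima of two estimable functions.*
4. *For estimable $h$, the function $\min(K,e^h)$ with $K$ constant. If $h\ge1/\mathrm{poly}$, also $1/h$ and $\ln h$.*
5. *The sum of the increments of an estimable function over one party's steps on the path to a node.*

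*Proof.* Apply Lemma 1 to the function that maps both parties' coins and a depth to the prefix of that depth. For any polynomial $q'$, this gives a sampler for the coins conditioned on $u$ whose statistical errors, weighted by $\mu(u)$, sum to at most $1/q'$.

For items 1 and 2, average over $n=\mathrm{poly}(\kappa)$ such samples and apply Hoeffding's inequality. In item 2, evaluate $h$ on the samples with accuracy parameter $q'$. The weighted probability that some sample or evaluation fails is at most $n(T+2)/q'$, and we choose $q'$ after $n$.

In items 3 to 5, we hard-wire constants and clip estimates to their known ranges. Each operation is Lipschitz, with polynomial constant, in the values at the at most $T+1$ prefixes of a node. Moreover, $u$ is a prefix of nodes of total weight at most $(T+1)\mu(u)$. A union bound finishes the proof. □

### 4.3 Tilted opponents

A *tilt* is an estimable function $g$ on the leaves with $g\ge1/\mathrm{poly}$ and $\mathbb E_\mu g=1$. Write $g(u)=\mathbb E_\mu[g\mid u]$. We *factor* it as

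$$g(u)=U(u)\,Z(u),$$

where $U$ is the product of the ratios $g(\text{child})/g(\text{parent})$ over the defender's steps on the path to $u$, and $Z$ is the product over the opponent's steps. Let $Z^*(\omega)$ be the maximum of $Z$ on the path to $\omega$.

**Lemma 4 (Tilts are attacks).** *For every tilt and all polynomials $Q,q$, some efficient opponent has gain at least $\mathbb E_\mu[Z\varphi\,\mathbf 1_{Z^*\le Q}]-1/q$ for all large $\kappa$.*

*Proof.* Consider an ideal opponent that moves from $u$ to a child $u'$ with probability $\mu(u'\mid u)\,g(u')/g(u)$. It reaches each node $u$ with probability $\mu(u)Z(u)$. By Lemma 3, its move probabilities, $\ln Z$ and $\mathbb E[S\mid\omega]$ are estimable.

The real opponent uses fresh estimates of these quantities with accuracy parameter $q'$. It gives up as soon as its estimate of $\ln Z$ exceeds $\ln Q+1$. If it reaches a leaf without giving up, it accepts when its estimate of $\mathbb E[S\mid\omega]$ is positive.

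Couple the two runs. Call it a *fault* if an estimate is off by more than $1/q'$ or if the two opponents choose different bits. Up to the first fault, every visited node other than the root has a parent with $Z\le e^2Q$. Every visited node therefore has

$$Z\le Q':=e^2Q\,\max g/\min g\le\mathrm{poly}(\kappa),$$

and is reached with probability at most $Q'\mu(u)$. Hence a fault occurs with probability $O(Q'T/q')$.

In a run without faults, with ideal transcript $\omega$, we have

$$\mathbb E[S\mid\omega]\,\mathbf 1_{\text{accept}}\ge\varphi(\omega)\mathbf 1_{Z^*\le Q}-1/q'.$$

Scores are bounded, so a sufficiently large polynomial $q'$ proves the claim. □

### 4.4 The certificate theorem

**Theorem 1 (Certificates with relative error).** *Assume that one-way functions do not exist. Consider a game and a value $v$ with $1/\mathrm{poly}(\kappa)\le v\le2$ such that every efficient opponent has gain at most $v$ for all large $\kappa$. Then, for every constant $\gamma>0$ and all large $\kappa$, there is a defender martingale $Y$ under $\mu$ with*

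$$Y(\mathrm{root})=v\qquad\text{and}\qquad\mathbb E_\mu(\varphi-Y)_+\le\gamma v .$$

*Proof.* Fix a constant $0<\theta\le\min(\frac14,\frac{\gamma}{11})$. Put $\psi=\varphi+\theta v$ and $v'=(1+2\theta)v$. Since $\mathbb E_\mu Z=1$, Lemma 4 shows that every tilt and every polynomial $Q$ satisfy

$$\mathbb E_\mu[Z\psi\,\mathbf 1_{Z^*\le Q}]\le v'\quad\text{for all large }\kappa. \tag{1}$$

The constant tilt gives $c:=\mathbb E_\mu\psi\le v'$.

**Step 1: Change of measure.** The function $g_0=\psi/c$ is a tilt. Factor it as $g_0=U_0Z_0$ and let $\nu=g_0\mu$. Define

$$F=\min\Big(\frac1\theta,\ \frac{\psi}{v'U_0}\Big)=\min\Big(\frac1\theta,\ \frac{c}{v'}Z_0\Big).$$

The second form shows that $F$ is estimable. In Steps 2 to 4, norms and unmarked expectations refer to $\nu$.

**Step 2: Descent.** For a function $h$ on the leaves, let $\Pi h$ be the sum of the increments of $u\mapsto\mathbb E[h\mid u]$ over the defender's steps. Martingale increments at distinct nodes are orthogonal. Hence $\Pi$ is the orthogonal projection onto the final values of defender martingales under $\nu$ that start at 0. It preserves estimability, because $\mathbb E[h\mid u]=\mathbb E_\mu[g_0h\mid u]/g_0(u)$.

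Set

$$Y_0=1,\qquad e_k=(F-Y_k)_+,\qquad Y_{k+1}=Y_k+\Pi e_k .$$

Pointwise we have $e_{k+1}\le|e_k-\Pi e_k|$, so $\|e_{k+1}\|^2\le\|e_k\|^2-\|\Pi e_k\|^2$. It follows that

$$\|e_k\|\le1/\theta,\qquad\sum_k\|\Pi e_k\|^2\le1/\theta^2,\qquad\|Y_k-1\|\le\sqrt k/\theta .$$

Let $\zeta=\theta^4/4$ and $\beta=\zeta^2\theta^2/2$. The harmonic series diverges, so some $k$, bounded by a constant that depends only on $\theta$, satisfies $\|\Pi e_k\|\le\beta/\sqrt{k+1}$. We hard-wire this $k$ and write $e=e_k$. Only constantly many operations from Lemma 3 were used, so $e$ is estimable.

Since $Y_k-1$ lies in the range of $\Pi$,

$$\mathbb E[e(F-1)]=\|e\|^2+\mathbb E[\Pi e\cdot(Y_k-1)]\ge\|e\|^2-\beta/\theta\ge\|e\|^2-\zeta. \tag{2}$$

**Step 3: A large residual is an attack.** We show that $\|e\|<\theta^2$ for all large $\kappa$.

Let $h=e+\zeta$ and $\rho=h\nu/\mathbb Eh$. We have $\zeta\le\mathbb Eh\le2/\theta$, and $g=d\rho/d\mu$ is a tilt. Factor it as $g=UZ$. If $\|e\|\ge\theta^2$, then (2) and $F\ge0$ give $\mathbb E[h(F-1)]\ge2\zeta$, and thus

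$$\mathbb E_\rho F\ge1+\zeta\theta. \tag{3}$$

Let $\sigma$ be the distribution in which the opponent's steps follow $\rho$ and the defender's steps follow $\nu$. Then $d\sigma/d\mu=U_0Z$. Write $h(u)=\mathbb E[h\mid u]$. With sums over the defender's steps $u\to u'$, the inequality $\ln x\le x-1$ and the martingale property give

$$\mathrm{KL}(\rho\|\sigma)=\frac{1}{\mathbb Eh}\,\mathbb E\sum h(u')\ln\frac{h(u')}{h(u)}\le\frac1{\mathbb Eh}\,\mathbb E\sum\frac{(h(u')-h(u))^2}{h(u)}\le\frac{\|\Pi e\|^2}{\zeta^2}.$$

By Pinsker's inequality, $\rho$ and $\sigma$ have statistical distance at most $\beta/\zeta$.

Under $\rho$, the process $1/U$ is a nonnegative martingale that starts at 1, so it exceeds $\kappa$ with probability at most $1/\kappa$. For a polynomial $Q\ge\kappa\max g$, we thus have $\rho(Z^*>Q)\le1/\kappa$. Using (3) and $0\le F\le1/\theta$, we obtain

$$\frac{\mathbb E_\mu[Z\psi\,\mathbf 1_{Z^*\le Q}]}{v'}\ \ge\ \mathbb E_\sigma[F\,\mathbf 1_{Z^*\le Q}]\ \ge\ 1+\zeta\theta-\frac1{\theta\kappa}-\frac{\beta}{\theta\zeta}\ =\ 1+\frac{\zeta\theta}2-\frac1{\theta\kappa}.$$

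For large $\kappa$ this contradicts (1).

**Step 4: Making the certificate nonnegative.** View $Y_k$ as a defender martingale under $\nu$. Write the Doob decomposition of its negative part as $(-Y_k)_+=N+I$, where $N$ is a martingale and $I$ is predictable and nondecreasing. Both start at 0 and change only at the defender's steps. At the leaves we have $Y_k\ge F-e\ge-e$, so $\mathbb EI\le\mathbb Ee\le\theta^2$.

Note that $Y_k+N=(Y_k)_+-I$. Stop this martingale just before $I$ exceeds $\theta$, which is possible because $I$ is predictable. Then add $2\theta$. The result is a nonnegative defender martingale $Y'$ under $\nu$ that starts at $1+2\theta$.

Call a leaf *bad* if $I>\theta$, or $e>\theta$, or $Y'\ge1/\theta$. By Markov's inequality, $\nu(\text{bad})\le4\theta$. At every other leaf,

$$F\le (Y_k)_++\theta\le Y'<1/\theta .$$

The truncation in $F$ is therefore inactive at such a leaf, and $\psi\le v'U_0Y'$.

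**Step 5: Changing the measure back.** Let $Y''=v'U_0Y'$. At a defender's step we have $\mu(u'\mid u)U_0(u')=\nu(u'\mid u)U_0(u)$. Hence $Y''$ is a nonnegative defender martingale under $\mu$. It starts at $(1+2\theta)^2v\le(1+5\theta)v$, and

$$\mathbb E_\mu(\varphi-Y'')_+\le\mathbb E_\mu[\psi\,\mathbf 1_{\text{bad}}]=c\,\nu(\text{bad})\le6\theta v .$$

Subtracting a constant of at most $5\theta v$ gives the required $Y$. □

## 5 Composing certificates and bounding the error

### 5.1 Informal description

We will hold one certificate for each mechanism and each point of a grid of likelihood ratios. At any moment of the interaction, the certificates of a mechanism define a convex envelope, which is the privacy curve of a virtual pair. The bucket bound of these virtual pairs is our potential. With perfect certificates it cannot increase on average.

Imperfect certificates cause a difficulty. A small error near ratio 1 should be cheap, but it can lift a convex envelope at distant ratios, where it is expensive. We prevent this by slightly inflating the inner grid values. Sections 5.2 to 5.4 use no computational assumption.

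### 5.2 Curves

For $p\in[-1,1]$, the *curve* of a pair $E=(A,B)$ and the *flat curve* of totals $(\alpha,\beta)$ are

$$C_E(p)=\sum_x\big((1-p)A(x)-(1+p)B(x)\big)_+,\qquad L_{\alpha,\beta}(p)=\big((1-p)\alpha-(1+p)\beta\big)_+ .$$

Discard events with $A(x)=B(x)=0$, and put $m_x=A(x)+B(x)$ and $\xi_x=(A(x)-B(x))/m_x$. Then

$$C_E(p)=\sum_xm_x(\xi_x-p)_+ . \tag{4}$$

For normalized $E$, define the *excess* $X_E=C_E-L_{1,1}$ and the *weight* $w(E)=\sum_xm_x\xi_x^2$. With $e^{\varepsilon_p}=\frac{1+|p|}{1-|p|}$, we have

$$X_E(p)=(1-|p|)\,\delta_E(\varepsilon_p)\ \text{ for }0<p<1,\qquad X_E(p)=(1-|p|)\,\delta_{\bar E}(\varepsilon_p)\ \text{ for }-1<p<0. \tag{5}$$

**Lemma 5 (Realizing curves).** *Let $C$ be convex and piecewise linear, with $C\ge L_{\alpha,\beta}$ and equality at $\pm1$. Then $C$ is the curve of a pair with totals $(\alpha,\beta)$.*

*Proof.* Since $C\ge0=C(1)$, we can write $C(p)=\sum_\xi m_\xi(\xi-p)_+$ with $m_\xi>0$ and $\xi\in(-1,1]$. The function $C$ lies above the line $(1-p)\alpha-(1+p)\beta$ and meets it at $-1$. Comparing slopes there gives $\sum m_\xi\le\alpha+\beta$. Put the missing mass at $\xi=-1$, and set $A(\xi)=m_\xi\frac{1+\xi}2$ and $B(\xi)=m_\xi\frac{1-\xi}2$. Then $\sum A=C(-1)/2=\alpha$, and hence $\sum B=\beta$. □

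Fix $t\ge1$ and $\theta\in(0,\frac12]$. We use the smoothed objective and the norm

$$\Psi(E)=\frac1\theta\int_{t-\theta}^tH_E(s)\,ds,\qquad\|f\|_*=\int_{-1}^1\frac{|f(p)|}{1-|p|}\,dp .$$

Always $\Psi(E)\ge H_E(t)$. For normalized $E$, also $\Psi(E)\le H_E(t)+\theta$.

**Lemma 6 (Sensitivity).** *Let $E$ and $\tilde E$ have the same totals, and let the two totals of $E'$ sum to $R$. Then*

$$\Psi(E\times E')\le\Psi(\tilde E\times E')+\frac{2t^2R}{\theta}\,\big\|(C_E-C_{\tilde E})_+\big\|_* .$$

*Proof.* Consider an event of $E'$ with masses $(\alpha,\beta)$. If $\alpha\beta=0$, it contributes equally to both products. Otherwise it contributes $\frac\alpha\theta\int_{t-\theta}^t H_E(s\beta/\alpha)\,ds$ to $\Psi(E\times E')$.

Substituting $s\beta/\alpha=\frac{1+p}{1-p}$ turns this into $\int C_E(p)k(p)\,dp$ with

$$k(p)=\frac{2\alpha^2}{\theta\beta(1-p)^3},$$

over a range on which $\alpha/\beta\le t\frac{1-p}{1+p}$. For $p\le0$ this gives $k\le\frac{2t\alpha}{\theta(1+p)}$, and for $p\ge0$ it gives $k\le\frac{2t^2\beta}{\theta(1-p)}$. Summing over the events of $E'$ proves the claim. □

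### 5.3 A stable envelope

Fix $\eta\in(0,\frac12]$ and put $\lambda=1-\eta$ and $\Lambda=12/\eta^4$. Choose $J$ with $\lambda^J\le\frac12$. The *grid* is $\{\pm\lambda^j:0\le j\le J\}$, and its points other than $\pm1$ are *interior*.

A *slack vector* $z$ is a nonnegative function on the grid with $z_{\pm1}=0$. Its *size* is $\langle z\rangle=\sum_p|p|z_p$. Its *inflation* $\hat z$ is defined from the outside inwards by

$$\hat z_p=z_p+3\sum_{q:\,|q|\ge\Lambda|p|}\hat z_q .$$

The map $z\mapsto\hat z-z$ is linear and monotone. Summing a geometric series gives $\langle\hat z-z\rangle\le\frac6{\Lambda\eta}\langle\hat z\rangle=\frac{\eta^3}2\langle\hat z\rangle$, and therefore

$$\langle\hat z\rangle\le2\langle z\rangle,\qquad\langle\hat z-z\rangle\le\eta^3\langle z\rangle. \tag{6}$$

**Definition 5 (Envelope).** *For a flat curve $L$ and a slack vector $z$, let $\mathrm{env}(L,z)$ be the largest convex function on $[-1,1]$ that is at most $L+\hat z$ on the grid.*

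The envelope satisfies the hypotheses of Lemma 5. Its value at a point $x$ is that of the lowest chord of $L+\hat z$ over $x$.

We will use one fact about chords twice. If a chord over $x$ has an interior grid point $p$ as an endpoint, then the interpolation weight of $p$ at $x$ is at most

$$\min\Big(\frac{1-x}{1-p},\frac{1+x}{1+p}\Big)\le\frac{1-|x|}{\eta}. \tag{7}$$

**Lemma 7 (Errors stay local).** *Let $z$ and $\Delta$ be slack vectors, and let $C$ be convex with $C\le L+\hat z+\hat\Delta$ on the grid. Then*

$$\big\|(C-\mathrm{env}(L,z))_+\big\|_*\le\frac{16\Lambda}\eta\langle\Delta\rangle .$$

*Proof.* Let $x$ lie off the grid. Among the lowest chords of $L+\hat z$ over $x$, take a shortest one, with endpoints $p<x<q$. We claim that $|x|\le4\Lambda\min(|p|,|q|)$.

By symmetry assume $x>0$, so that the claim is clear for $q$. Suppose that $x>4\Lambda|p|$. Since $\lambda\ge\frac12$, there is a grid point $p'\in[x/4,x/2]$, and it satisfies $p'\ge\Lambda|p|$. The weight of $p$ at $p'$ is $\frac{q-p'}{q-p}\ge\frac13$. As $L$ is convex, the value of the chord at $p'$ is at least

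$$L(p')+\hat z_p/3\ \ge\ L(p')+\hat z_{p'} .$$

The chord from $p'$ to $q$ is thus shorter and no higher at $x$, which is a contradiction.

By convexity, $C(x)$ exceeds the envelope by at most the interpolation of $\hat\Delta_p$ and $\hat\Delta_q$. The claim and (7) give

$$\frac{(C-\mathrm{env}(L,z))_+(x)}{1-|x|}\le\frac1\eta\sum_p\hat\Delta_p\,\mathbf 1_{|x|\le4\Lambda|p|}.$$

Integrate and apply (6). □

**Lemma 8 (Initial discretization).** *Let $E$ be normalized and let $z$ be the restriction of $X_E$ to the grid. Then $\langle z\rangle\le w(E)/\eta$, and*

$$\big\|(\mathrm{env}(L_{1,1},z)-C_E)_+\big\|_*\le12\eta\,w(E)+8\lambda^{2J}.$$

*Proof.* For $p>0$ we have $X_E(p)=\sum_x m_x(\xi_x-p)_+$, and for $p<0$ we have $X_E(p)=\sum_x m_x(p-\xi_x)_+$. The grid points between $0$ and $\xi$ have absolute values summing to at most $|\xi|/\eta$. This proves the first claim.

The envelope is at most the linear interpolation of $C_E+(\hat z-z)$ between neighboring grid points. We bound the two parts separately.

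Interpolating one hinge $(\xi-p)_+$ from (4) causes an error only on the cell that contains $\xi$. There the error is at most the distance to the nearer end of the cell, and hence at most both the cell length and $1-|p|$. A non-central cell has length at most $2\eta|\xi|$. The norm of the error is therefore at most

- $2(2\eta\xi)^2\le8\eta\xi^2$ for a non-central cell with $|\xi|\le\frac14$,
- $2\eta|\xi|\le8\eta\xi^2$ for a non-central cell with $|\xi|>\frac14$,
- $4\lambda^{2J}$ for the central cell $[-\lambda^J,\lambda^J]$.

Since $\sum m_x=2$, the hinges contribute at most $8\eta\,w(E)+8\lambda^{2J}$.

The interpolation weight of a grid point $p$ vanishes outside $[-2|p|,2|p|]$. By (7) and (6), the interpolation of $\hat z-z$ has norm at most $\frac4\eta\langle\hat z-z\rangle\le4\eta\,w(E)$. □

### 5.4 Composition with error terms

An *interaction tree* is a complete binary tree in which each inner node is owned by an index $i\in\{1,\dots,r\}$. A real function $y$ on its nodes is an *$i$-flow* if

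- $y(u)=y(u0)+y(u1)$ at the nodes owned by $i$, and
- $y(u)=y(u0)=y(u1)$ at all other inner nodes.

For each $i$, let $m_i^0$ and $m_i^1$ be nonnegative $i$-flows with value 1 at the root. Define

$$P^b=\prod_im_i^b,\qquad R_i=\prod_{j\ne i}m_j^0+\prod_{j\ne i}m_j^1,\qquad L_{i,u}=L_{m_i^1(u),\,m_i^0(u)} .$$

**Theorem 2 (Composition of imperfect certificates).** *Let $E_1,\dots,E_r$ be normalized pairs. For each $i$ and each interior grid point $p$, let $y_{i,p}$ be an $i$-flow with root value $C_{E_i}(p)$. Define its deficit as the sum over the leaves*

$$d_{i,p}=\sum_\omega R_i(\omega)\big(L_{i,\omega}(p)-y_{i,p}(\omega)\big)_+ .$$

*Then*

$$\sum_\omega\big(P^1(\omega)-tP^0(\omega)\big)_+\le H_{E_1\times\dots\times E_r}(t)+\theta+\frac{4t^2}\theta\sum_{i=1}^r\Big(12\eta\,w(E_i)+8\lambda^{2J}+\frac{8\Lambda}\eta\langle d_i\rangle\Big).$$

*Proof.* At each node, define the slack vectors

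$$z_{i,p}(u)=\big(y_{i,p}(u)-L_{i,u}(p)\big)_+,\qquad o_{i,p}(u)=\big(L_{i,u}(p)-y_{i,p}(u)\big)_+ .$$

Let $E_i(u)$ be the pair that Lemma 5 constructs from $\mathrm{env}(L_{i,u},z_i(u))$. Our potential is

$$G(u)=\Psi\big(E_1(u)\times\dots\times E_r(u)\big).$$

**Leaves.** The product pair at $\omega$ has totals $(P^1(\omega),P^0(\omega))$. Hence $G(\omega)\ge(P^1(\omega)-tP^0(\omega))_+$.

**Root.** Here $o_i=0$, and $z_i$ is the restriction of $X_{E_i}$. Replace $E_i(\mathrm{root})$ by $E_i$ one index at a time. Lemmas 6 and 8 give

$$G(\mathrm{root})\le H_{E_1\times\dots\times E_r}(t)+\theta+\frac{4t^2}\theta\sum_i\big(12\eta\,w(E_i)+8\lambda^{2J}\big).$$

**Inner nodes.** Let $i$ own $u$, let $u'$ range over its two children, and put $\Delta(u)=\sum_{u'}o_i(u')-o_i(u)$. The positive part is subadditive, so $\sum_{u'}L_{i,u'}\ge L_{i,u}$ and $\Delta(u)\ge0$.

At interior grid points we have $L+z=y+o$, and $y$ is a flow. At $\pm1$, the flat curves are themselves additive. Therefore, on the whole grid,

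$$\sum_{u'}\big(L_{i,u'}+z_i(u')\big)=L_{i,u}+z_i(u)+\Delta(u).$$

In particular, $\sum_{u'}z_i(u')\le z_i(u)+\Delta(u)$. Apply the monotone linear map $z\mapsto\hat z-z$ to this inequality and add the result to the identity above. This gives

$$\sum_{u'}\big(L_{i,u'}+\hat z_i(u')\big)\le L_{i,u}+\hat z_i(u)+\hat\Delta(u).$$

The disjoint union of the pairs $E_i(u')$ has the same totals as $E_i(u)$. Its curve is the sum of their curves, so Lemma 7 applies to it. For $j\ne i$ we have $E_j(u')=E_j(u)$. As $\Psi$ is additive over disjoint unions, Lemma 6 yields

$$\sum_{u'}G(u')\le G(u)+\frac{2t^2}\theta\cdot\frac{16\Lambda}\eta\,R_i(u)\,\langle\Delta(u)\rangle. \tag{8}$$

**Summation.** At nodes owned by $i$, the function $R_i$ passes unchanged to the children. At all other nodes, $o_i$ passes unchanged and $R_i$ is additive. Telescoping $R_i\,o_{i,p}$ over the tree thus gives

$$\sum_{u\text{ owned by }i}R_i(u)\Delta_p(u)=d_{i,p}.$$

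Sum (8) over all inner nodes and insert the bounds for the leaves and the root. □

### 5.5 The bucket bound without one-way functions

**Theorem 3 (Soundness of the bucket bound).** *Assume that one-way functions do not exist, and let $E_1,\dots,E_r$ dominate a system of $r\le\mathrm{poly}(\kappa)$ mechanisms. Then every efficient concurrent attacker $D$ and every constant $\varepsilon\ge0$ satisfy*

$$\Pr[D=1\mid b=1]-e^\varepsilon\Pr[D=1\mid b=0]\le\delta_{E_1\times\dots\times E_r}(\varepsilon)+o(1).$$

*Proof.* Let $t=e^\varepsilon$ and fix a constant $\theta\in(0,\frac12]$. We prove the bound with slack $4\theta$ for all large $\kappa$.

**Large total weight.** Put $W=4\ln(\sqrt t/\theta)$. A normalized pair satisfies $w(E)\le2\sum(\sqrt A-\sqrt B)^2$, so $\sum\sqrt{AB}\le e^{-w(E)/4}$. For the product pair $(A,B)=E_1\times\dots\times E_r$, this gives

$$1-H_{(A,B)}(t)=\sum\min(A,tB)\le\sqrt t\sum\sqrt{AB}\le\sqrt t\,e^{-\sum_iw(E_i)/4}.$$

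If $\sum_iw(E_i)>W$, the bucket bound exceeds $1-\theta$ and there is nothing to prove. It remains to treat the values of $\kappa$ with $\sum_iw(E_i)\le W$.

**Parameters.** Choose a rational constant $\eta\in(0,\frac12]$, and then a constant $\gamma\in(0,1]$, such that

$$\frac{4t^2}\theta\cdot12\eta W\le\theta,\qquad\frac{4t^2}\theta\cdot\frac{8\Lambda}\eta\cdot\frac{2\gamma W}\eta\le\theta .$$

Let $J$ be minimal with $\lambda^J\le1/(\kappa r)$.

**The tree.** Fix the best coins of $D$. Its queries and its output are then determined by the bits that the mechanisms send. These bits, padded with zeros to a fixed length, form an interaction tree in which each bit is owned by its sender. We attribute the padding to $M_1$.

Let $m_i^b(u)$ be the probability that $M_i(b)$ sends its bits of $u$ when it receives the queries determined by $u$. This is an $i$-flow, and $P^b$ is the distribution of the transcript. The left side of the theorem is thus at most $\sum_\omega(P^1(\omega)-tP^0(\omega))_+$.

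**One game for each $i$ and $p$.** Fix $i$ and an interior grid point $p$. The defender runs $M_i(b)$ with a uniform bit $b$ and computes its queries from the transcript. The honest opponent runs all other mechanisms on a common, independent, uniform bit. The score is $S=\mathrm{sgn}(p)\,(2b-1-p)$.

Write $m=m_i^0+m_i^1$ and $\ell=(1-p)m_i^1-(1+p)m_i^0$. Then

$$\mu=mR_i/4,\qquad\varphi=\big(\mathrm{sgn}(p)\,\ell\big)_+/m .$$

An efficient cheating opponent yields an efficient attacker on $M_i$ alone. By Definition 1 and (5), its gain is, for large $\kappa$, at most

$$v=\tfrac12X_{E_i}(p)+\tfrac1{\kappa r}.$$

Theorem 1 provides a defender martingale $Y$ with root value $v$ and $\mathbb E_\mu(\varphi-Y)_+\le\gamma v$.

For all large $\kappa$, this holds for all $(i,p)$ simultaneously. Otherwise we could hard-wire a failing choice for infinitely many $\kappa$ and obtain a single game that contradicts Theorem 1.

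**From martingales to flows.** Extend $Y$ to each prefix with $\mu(u)=0$ by the value at its last ancestor of positive probability. Then $mY$ is an $i$-flow, and so is

$$y_{i,p}=m\Big(Y-\frac1{\kappa r}\Big)+\ell\cdot\mathbf 1_{p<0}.$$

Its root value is $X_{E_i}(p)+L_{1,1}(p)=C_{E_i}(p)$. Since $L_{i,\omega}(p)=m\varphi+\ell\,\mathbf 1_{p<0}$, its deficit is

$$d_{i,p}=4\,\mathbb E_\mu\Big(\varphi-Y+\frac1{\kappa r}\Big)_+\le2\gamma X_{E_i}(p)+\frac8{\kappa r}.$$

Lemma 8 and $\sum_p|p|\le2/\eta$ now give

$$\sum_i\langle d_i\rangle\le\frac{2\gamma W}\eta+\frac{16}{\eta\kappa}.$$

Moreover, $r\lambda^{2J}\le1/\kappa^2$. By the choice of parameters, Theorem 2 gives a total slack of $3\theta+O(1/\kappa)$. □

## 6 Gaps from one-way functions

The converse uses standard coin tossing [3]. Mechanisms with independent coins can agree on a common random value that no attacker can bias.

**Lemma 9 (A common lottery).** *Assume that one-way functions exist. Fix $r$, a power of two $n$, and normalized pairs $E_{i,x}$ with dyadic probabilities for $i\le r$ and $x\in\mathbb Z_n$. Let $E_i$ be the pair that outputs a uniform $x$ together with a sample of $E_{i,x}$.*

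*Then $E_1,\dots,E_r$ dominate a system with the following property. For infinitely many $\kappa$, an efficient concurrent attacker obtains one uniform $x$ and independent samples of $E_{1,x},\dots,E_{r,x}$.*

Here a sample of $(A,B)$ is drawn from $A$ if $b=1$ and from $B$ if $b=0$.

*Proof.* Take the commitments of Lemma 2. For $\kappa\notin\mathcal K$, the mechanisms stay silent. For $\kappa\in\mathcal K$, the mechanism $M_i$ answers three queries.

1. It receives commitments $c_1,\dots,c_{i-1}$ and returns a commitment $c_i$ to a uniform $x_i\in\mathbb Z_n$.
2. It receives values $x_{i+1},\dots,x_r$ and opens $c_i$.
3. It receives openings of $c_1,\dots,c_{i-1}$ to values $x_1,\dots,x_{i-1}$. If they are valid, it returns $x=\sum_jx_j$ and a sample of $E_{i,x}$.

The concurrent attacker relays the first replies in the order $1,\dots,r$, then the second replies in the order $r,\dots,1$, and then asks all third queries.

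Now consider an attacker on $M_i$ alone. By binding, its first query fixes $x_1,\dots,x_{i-1}$, and we may hard-wire these values. To reach a prescribed $x$, its second query must then predict $x_i$ from $c_i$. By hiding, each $x$ is therefore reached with probability at most $1/n+\mathrm{negl}(\kappa)$.

Everything before the final sample is independent of $b$. The left side in Definition 1 is thus at most

$$\sum_x\big(\tfrac1n+\mathrm{negl}(\kappa)\big)\,\delta_{E_{i,x}}(\varepsilon)\le\delta_{E_i}(\varepsilon)+n\cdot\mathrm{negl}(\kappa).$$

The other direction is the same. □

We can now state our main result.

**Theorem 4 (Main theorem).** *For polynomial-size circuits, the following are equivalent.*

1. *Some dominated system of polynomially many mechanisms has a gap in the sense of Definition 2.*
2. *Infinitely-often one-way functions exist in the sense of Definition 3.*
3. *There are two efficient mechanisms, each computationally $(0,\frac12)$-private, from which an efficient concurrent attacker learns $b$ with certainty for infinitely many $\kappa$.*

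*Proof.* Theorem 3 shows that 1 implies 2.

For 2 implies 3, apply Lemma 9 with $n=r=2$. Let $E_{i,x}$ reveal $b$ if $x\equiv i \pmod 2$, and let it output a constant otherwise. Then $\delta_{E_i}=\delta_{\bar E_i}\equiv\frac12$, while one of the two samples always reveals $b$.

For 3 implies 1, note that each of the two mechanisms is dominated by the pair that reveals $b$ with probability $\frac12$. The bucket bound of two such pairs is $\frac34$, and the attacker achieves 1. □

In this example the bucket bound coincides with the bound of Kairouz et al. [13], so that bound fails as well.

**Size of the failure.** The ratio between the true leakage and the bucket bound can be arbitrarily large. Let $k\ge4$ be a power of two, and apply Lemma 9 with $n=k^2$ and $r=k^3$. Let $E_{i,0}$ output a bit that equals $b$ with probability $\frac12+\frac1{2k}$, and let all other $E_{i,x}$ output a constant.

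In the product of the pairs $E_i$, more than $2k$ coordinates have $x=0$ with probability at most $e^{-k/3}$. Each such coordinate has ratio at most $e^{3/k}$. The bucket bound at $\varepsilon=6$ is therefore at most $e^{-k/3}$.

The concurrent attacker accepts if $x=0$ and most bits equal 1. By Hoeffding's inequality, it achieves at least

$$k^{-2}\big(1-(1+e^6)e^{-k/2}\big)$$

at $\varepsilon=6$. For $k=64$, that is, for $262{,}144$ mechanisms, the bucket bound is below $10^{-9}$ and the attacker exceeds $2\cdot10^{-4}$.

## 7 Application to coin flipping and lotteries

Theorem 3 also constrains protocols that have no private inputs. Consider an efficient protocol among $r\le\mathrm{poly}(\kappa)$ parties with independent coins and no trusted setup. At the end, each party may declare that it has *lost*.

**Corollary 1.** *Assume that one-way functions do not exist. Suppose that no efficient coalition of the other parties can make party $i$ lose with probability above $p_i+\mathrm{negl}(\kappa)$, uniformly in $i$. Then in an honest run*

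$$\Pr[\text{nobody loses}]\ge\prod_{i=1}^r(1-p_i)-o(1).$$

*Proof.* Let $M_i(b)$ run party $i$ and reveal $b$ if that party loses. It is dominated by the pair that reveals $b$ with probability $p_i$. The bucket bound of these pairs is $1-\prod_i(1-p_i)$.

Let the attacker relay all messages honestly and accept if some mechanism reveals 1. It never accepts when $b=0$, and it accepts with probability $\Pr[\text{somebody loses}]$ when $b=1$. Apply Theorem 3. □

The bound is tight, since each party can decide with its own private coin.

In a weak coin-flipping protocol with constant bias $c<\frac12$, we have $p_1=p_2=\frac12+c$, and in an honest run somebody always loses. Such a protocol therefore implies one-way functions. This is the non-uniform, infinitely-often form of the theorem in [2].

## 8 Conclusion and future work

For polynomial-size circuits, a concurrent composition can exceed its bucket bound by a constant, at a constant $\varepsilon$, exactly when infinitely-often one-way functions exist. This holds for any polynomial number of mechanisms and rounds, and for worst-case distributions of any finite shape.

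We leave open whether Theorem 3 has a multiplicative version for vanishing $\delta$, possibly with a small loss in $\varepsilon$, and whether it holds in the uniform model. It would also be useful to find checkable conditions on deployed protocols that yield the certificates of Theorem 2 directly. That theorem would then justify a bucket analysis of interleaved sessions even in a world with cryptography.
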